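# Ideal Expressivity on Average: Stability of Discrete-Time Reinforcement Learning under Topological Obstructions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Closed-Loop Stability, Topological Obstructions, Continuous Feedback, Undiscounted Cost, ReLU Networks, Reinforcement Learning.

## Summary

A recent stability theory for reinforcement learning (RL) assumes that a compact class of continuous feedback laws contains both a global stabilizer and a law that is optimal at every state. An obstacle, an angular coordinate, or a disconnected target can make it impossible for any continuous law to stabilize globally.

We ask whether the two assumptions can instead hold *on average over the class*. They can, up to an arbitrarily small loss. For a broad family of open-loop controllable plants, a continuous law can be drawn once at random so that its mean undiscounted cost is nearly optimal at every initial state. Under additional local and input-gain conditions, it is enough to draw one bias of a fixed ReLU network.

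## Contribution(s)

1. We construct a compact random family of continuous laws whose mean total cost is within $\varepsilon$ of the open-loop optimum at every state. The result covers all real-analytic plants that are controllable at finite cost with small controls near the target.
   **Context:** de Priester & Sanfelice (2026) exclude topological obstructions. Rifford (2005) obtains almost global stabilization for driftless continuous-time systems, without near-optimality.
2. Given a local stabilizer and an output of relative degree one, we realize such a family by varying one bias of a finite ReLU network of width $n+m+2$.
   **Context:** Universal approximation (Kidger & Lyons, 2020) does not suffice. Without the relative-degree condition, every Lipschitz law can have infinite expected cost.
3. We derive stability guarantees in probability for maximizers of the unmodified discounted objective over any compact class containing such a family.
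   **Context:** Postoyan et al. (2017) and de Priester & Sanfelice (2026) rely on optimality at every state.

## Abstract

We study discrete-time RL over compact classes of continuous feedback laws when global continuous stabilization may be impossible. For open-loop controllable plants with a small-control property and no input dead zones, we prove that a suitably drawn continuous law has mean undiscounted cost within any prescribed tolerance of the optimum, simultaneously at all initial states. Hence continuity costs nothing in expected total cost, for any initial distribution and any topology of the state space. With a local stabilizer and an output of relative degree one, a single random bias of a narrow ReLU network suffices. Examples show that the dead-zone and relative-degree conditions cannot be dropped. We conclude that RL over sufficiently rich compact classes is intrinsically stabilizing in probability as the discount factor tends to one.

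## 1 Introduction

Discounted optimal control is practically stabilizing when the discount factor is close to one (Postoyan et al., 2017). De Priester & Sanfelice (2026) carry this conclusion to the RL problem of maximizing expected return over a compact class of continuous laws. They assume a *stabilizing baseline*, which is a law with bounded total cost from every state. They also assume *ideal expressivity*, meaning that one member of the class is best at every state. Topological obstructions (Bhat & Bernstein, 2000) preclude such a baseline, and the authors leave these tasks for future work.

The standard remedies use discontinuous feedback (Kellett & Teel, 2004) or hysteresis (de Priester et al., 2022). However, the RL objective is an integral over initial states. It would therefore be enough for different continuous laws to fail at different states, provided that their *mean* cost is small at each state. We ask whether such a family exists.

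On a finite horizon, a discontinuity can be smoothed over a rarely visited set, and regular near-optimal laws are known to exist; see, e.g., Bokanowski et al. (2026). The difficulty is to keep one compact class as the discount factor tends to one. Smoothing may trap a small set of states forever, and any trapped set of positive measure makes the expected total cost infinite.

The closest earlier work concerns almost global stabilization. Koditschek & Rimon (1990) achieve it for navigation problems, and Rifford (2005) for controllable driftless systems in continuous time. Density functions certify the property (Rantzer, 2001; Karabacak et al., 2016). In discrete time, Vaidya et al. (2010) and Raghunathan & Vaidya (2014) compute almost everywhere stabilizing and optimal laws by linear programming, but do not derive a continuous law from controllability. Our results allow drift and non-affine inputs, bound the mean cost at *every* state, and approach the open-loop optimum.

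Section 2 fixes notation. Section 3 treats continuous laws, Section 4 treats neural networks, and Section 5 gives the consequences for RL. Section 6 concludes. Complete proofs follow the references.

## 2 Preliminaries and Notation

### 2.1 Notation

We write $|x|_S$ for the Euclidean distance from $x$ to $S$, $\mathbb B(x,r)$ for an open ball, and $\mathbf 1_S$ for an indicator function. The spaces $\mathcal C(\mathcal X)$ and $\mathcal C(\mathcal X,\mathcal U)$ of continuous maps carry the supremum metric. Open sets, neighborhoods, and boundaries in the state and input spaces are relative to those spaces. Inequalities between functions hold pointwise.

### 2.2 Preliminaries

**Definition 2.1** (Comparison Functions)**.** *The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. A nonnegative function $\beta(s,k)$ belongs to $\mathcal{KL}$ if it is nondecreasing in $s$, nonincreasing in $k$, and tends to zero as either $s\to0$ or $k\to\infty$.*

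**Definition 2.2** (Random Design)**.** *A random design is a continuous map $\theta\mapsto\kappa_\theta\in\mathcal C(\mathcal X,\mathcal U)$ on a compact metric space equipped with a Borel probability measure. We denote expectation over $\theta$ by $\mathbb E_\theta$.*

**Remark.** The parameter is drawn once, independently of the initial state. The deployed controller is deterministic, static, and continuous. The set $\{\kappa_\theta\}$ is compact, so it is admissible in the sense of de Priester & Sanfelice (2026).

Piecewise affine maps are always continuous, with finitely many polyhedral pieces on each bounded box.

## 3 Continuous Feedback Laws

### 3.1 System Definition

Consider
$$x^+=g(x,u),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$
with reward $R$ and a nonempty compact target $\mathcal A\subset\mathcal X$. Let $\omega\colon\mathcal X\to[0,\infty)$ be continuous and vanish exactly on $\mathcal A$. Define the stage cost
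$$c(x,u):=\max_{\mathcal A\times\mathcal U}R-R(x,u),\qquad \bar c:=\max c.$$

**Assumption 3.1.** *The set $\mathcal X$ is compact, and $\mathcal U$ is compact and convex with nonempty interior in $\mathbb R^m$. The maps $g\colon\mathcal X\times\mathcal U\to\mathcal X$ and $R$ are continuous, and $c(x,u)\ge\underline\alpha(\omega(x))$ for some $\underline\alpha\in\mathcal K$.*

The *total cost* of a solution is $\sum_{k\ge0}c(x_k,u_k)$. Every solution of finite total cost converges to $\mathcal A$. Let $W^\kappa(x)$ be the total cost from $x$ under a law $\kappa$. Let $W^*(x)$ be the infimum of the total cost over all input sequences. The state reached from $x$ under $\mathbf u\in\mathcal U^k$ is $\varphi_k(x,\mathbf u)$.

Our controllability hypothesis involves only open-loop solutions.

**Assumption 3.2** (Open-Loop Control Properties)**.**

(i) ***Finite Cost:*** *$W^*(x)<\infty$ for every $x\in\mathcal X$.*

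(ii) ***Small Controls:*** *There is $\kappa_0\in\mathcal C(\mathcal X,\mathcal U)$ with the following property. For each $\delta>0$, every point in some neighborhood of $\mathcal A$ starts a solution of total cost less than $\delta$ with $|u_k-\kappa_0(x_k)|<\delta$ for all $k$.*

**Remark.** The law $\kappa_0$ need not stabilize anything. Assumption 3.2 follows from the stabilizing baseline of de Priester & Sanfelice (2026). It also follows from the usual bound $W^*\le\overline\alpha\circ\omega$, with $\overline\alpha\in\mathcal K$, if $c(x,\cdot)$ has exactly one zero for each $x\in\mathcal A$. In that case the zero depends continuously on $x$, and any continuous $\mathcal U$-valued extension serves as $\kappa_0$.

**Assumption 3.3** (No Dead Zones)**.** *For each $x\in\mathcal X$ and $k\ge1$, if $\varphi_k(x,\cdot)$ is constant on a nonempty open subset of $\mathcal U^k$, then it is constant on $\mathcal U^k$.*

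By the identity theorem, this holds whenever $g$ is real analytic near $\mathcal X\times\mathcal U$. It also holds for any continuous plant such that no map $g(x,\cdot)$ is constant on a nonempty open set.

### 3.2 Ideal Expressivity on Average

Our first main result provides averaged forms of both ideal expressivity and the stabilizing baseline.

**Theorem 3.4** (Pointwise Near-Optimality of a Random Design)**.** *Suppose Assumptions 3.1–3.3 hold. For each $\varepsilon>0$, there are a random design and $\overline\alpha\in\mathcal K$ such that*
$$\mathbb E_\theta W^{\kappa_\theta}(x)\le\min\{W^*(x)+\varepsilon,\ \overline\alpha(\omega(x))\}\qquad\forall x\in\mathcal X. \tag{2}$$

Conversely, (2) implies $W^*\le\overline\alpha\circ\omega$. For the rewards in the preceding remark, the controllability hypothesis is therefore necessary as well as sufficient. Tonelli's theorem gives a deterministic consequence.

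**Corollary 3.4.1.** *Under the same assumptions, every Borel probability measure $\mu$ on $\mathcal X$ satisfies*
$$\inf_{\kappa\in\mathcal C(\mathcal X,\mathcal U)}\int W^\kappa\,d\mu=\int W^*\,d\mu.$$
*For almost every $\theta$, the law $\kappa_\theta$ steers $\mu$-almost every state to $\mathcal A$.*

The next example exhibits an obstruction and shows why Assumption 3.3 is needed.

**Example 1.** Let $\mathcal X=\mathcal U=[-1,1]$, $\mathcal A=\{-1,1\}$, $\omega(x)=1-|x|$, $R=-\omega$, and
$$g(x,u)=x+\tfrac12(1-x^2)\,d(2x+u).$$
Here $d\colon[-3,3]\to[-1,1]$ is smooth, odd, nondecreasing, and positive on $(1/2,3]$. We have
$$1-g(x,u)=(1-x)\bigl(1-\tfrac12(1+x)d(2x+u)\bigr).$$
This identity and symmetry show that $\mathcal X$ is invariant. They also give geometric convergence from $x\ge0$ under $u=1$, and from $|x|\ge1/2$ under $u=0$. Thus Assumptions 3.1 and 3.2 hold with $\kappa_0=0$.

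For every continuous $\kappa$, there is $z\in[-1/2,1/2]$ with $2z+\kappa(z)=0$. This point is a closed-loop equilibrium, so no stabilizing baseline exists. If $d$ is analytic, Theorem 3.4 nevertheless applies. If instead $d$ vanishes on $[-1/2,1/2]$, every continuous law has an interval of equilibria around $z$, and Corollary 3.4.1 fails for the uniform distribution.

## 4 Neural Network Solution

The laws in Theorem 3.4 cannot always be chosen Lipschitz.

**Example 2.** Take $d(s)=(s/3)^3$ in Example 1. A Lipschitz law gives $|x^+-x|\le C|x-z|^3$ for some $C>0$. A solution starting at distance $s\le1/8$ from $z$ stays within $2s$ of $z$ for at least $1/(8Cs^2)$ steps, each costing at least $1/4$. Hence
$$W^\kappa(x)\ge\frac{1}{32C|x-z|^2}$$
near $z$. Every Lipschitz law therefore has infinite expected cost for every continuous positive initial density, although the plant is polynomial.

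We exclude this behavior by requiring that some input direction affect some scalar output to first order.

**Assumption 4.1** (Network Control Properties)**.** *The map $g$ is Lipschitz, and the following hold.*

(i) ***Local Baseline:*** *There is a piecewise affine $\kappa_0\colon\mathbb R^n\to\mathcal U$ such that $W^{\kappa_0}\le\alpha_0\circ\omega$ near $\mathcal A$, for some $\alpha_0\in\mathcal K$.*

(ii) ***Relative Degree One:*** *There are a piecewise affine $h\colon\mathbb R^n\to\mathbb R$, a unit vector $e\in\mathbb R^m$, and $b\in\mathcal C(\mathcal X)$, positive outside $\mathcal A$, such that*
$$h(g(x,u+se))-h(g(x,u))\ge b(x)s$$
*whenever $x\in\mathcal X$, $s\ge0$, and $u,u+se\in\mathcal U$.*

Item (i) implies Assumption 3.2(ii). The output $h$ need not be related to the reward or the target.

**Theorem 4.2** (One Random Bias Suffices)**.** *Suppose Assumptions 3.1, 3.2(i), and 4.1 hold. For each $\varepsilon>0$, there is a finite ReLU network of width $n+m+2$ with the following property. Adding a uniformly distributed $\theta\in[0,1]$ to the bias of one neuron gives a random design such that:*

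(i) *the bound (2) holds for some $\overline\alpha\in\mathcal K$;*

(ii) *every $\kappa_\theta$ equals $\kappa_0$ on a common neighborhood of $\mathcal A$ and renders $\mathcal A$ locally asymptotically stable;*

(iii) *for some $\beta\in\mathcal{KL}$, the closed-loop solutions satisfy*
$$\mathbb E_\theta\,\omega(x_k)\le\beta(\omega(x_0),k)\qquad\forall x_0\in\mathcal X,\ k\ge0. \tag{3}$$

Example 2 satisfies every hypothesis except Assumption 4.1(ii), so that condition cannot be dropped. With $d(s)=s/3$ it holds, and the theorem applies. The next example has an obstacle, drift, and fewer inputs than states.

**Example 3.** Write points of the annulus $\mathcal X=\{x\in\mathbb C:1\le|x|\le3\}$ as $x=(2+w)\exp(\mathrm i\vartheta)$. Let
$$\vartheta^+=\vartheta+w,\qquad w^+=u\in[-1,1],$$
with $\mathcal A=\{2\}$ and $R=-|x-2|^2-u^2$. Every continuous closed-loop map is homotopic to the identity, so no iterate maps $\mathcal X$ into a small ball. Uniform practical stabilization with a small residual is thus impossible.

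Every state can, however, be steered to the target in finitely many steps. The linearization at the target is controllable, so a clipped affine law is a local baseline. Assumption 4.1(ii) holds with $h(x)=|\operatorname{Re}x|+|\operatorname{Im}x|$ and $b=1$. Hence (2) and (3) hold on the whole annulus.

## 5 Properties of the Optimal Feedback Law

We return to the RL problem, now allowing any Borel initial distribution $\mu$.

**Problem 1** (Reinforcement Learning Problem)**.** *Given $\gamma\in(0,1)$ and a nonempty compact $\mathbb K\subset\mathcal C(\mathcal X,\mathcal U)$, find*
$$\kappa_\gamma^*\in\arg\max_{\kappa\in\mathbb K}\int\sum_{k\ge0}\gamma^kR(x_k,\kappa(x_k))\,d\mu(x_0).$$

A maximizer exists by continuity and compactness.

**Theorem 5.1** (Intrinsic Stability in Probability)**.** *Suppose $\mathbb K$ contains a random design from Theorem 3.4 or 4.2, with tolerance $\varepsilon$.*

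(i) *Every accumulation point $\kappa^*$ of $\kappa_\gamma^*$ as $\gamma\to1$ satisfies $\int W^{\kappa^*}d\mu\le\int W^*d\mu+\varepsilon$. In particular, it steers $\mu$-almost every state to $\mathcal A$.*

(ii) *There are $\beta_k\downarrow0$ and $\nu(\gamma)\to0$ as $\gamma\to1$ such that the solutions under $\kappa_\gamma^*$ satisfy, for all $\rho>0$ and $0\le k\le H$,*
$$\mu\Bigl\{x_0:\max_{k\le j\le H}\omega(x_j)\ge\rho\Bigr\}\le\frac{\beta_k+\nu(\gamma)}{\gamma^H\,\underline\alpha(\rho)}. \tag{4}$$

(iii) *Suppose also that all laws in $\mathbb K$ agree on a common neighborhood of $\mathcal A$ with one locally asymptotically stabilizing law. Then the probability that the solution under $\kappa_\gamma^*$ fails to converge to $\mathcal A$ is $o(1-\gamma)$.*

Bound (4) is informative over any fixed multiple of the effective horizon $1/(1-\gamma)$, whereas item (iii) concerns all time.

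Under the hypotheses of Theorem 4.2, items (i) and (ii) apply to every Lipschitz ball of sufficiently large radius. They also apply to the $\mathcal U$-valued ReLU networks of width $n+m+2$ with any sufficiently large fixed depth and weight bound. These thresholds depend on neither $\gamma$ nor $\mu$.

## 6 Conclusion

A topological obstruction forces each continuous law to fail somewhere. Under our assumptions, a compact family of such laws can still be nearly optimal on average at every state, and this suffices for a stability theory of the unmodified RL objective. The results are existence statements. The network uses a high-gain dither, and we claim neither a practical size nor robustness to measurement noise. Bounding the size and treating smooth activations remain open.

## A Tubes and Patches

Assumptions 3.1 and 3.2 hold throughout the appendices.

**Definition A.1** (Tube)**.** *A tube is an open set $\mathcal T\subset\mathcal X\times\mathcal U$ that has convex fibers $\mathcal T(x)$ and contains $(x,\kappa_0(x))$ for every $x\in\mathcal A$. Its width is $\sup_x\operatorname{diam}\mathcal T(x)$. A $\mathcal T$-solution is a solution with $(x_k,u_k)\in\mathcal T$ for all $k$. Let $W_{\mathcal T}(x)$ be the infimal total cost of $\mathcal T$-solutions from $x$. The tube is controllable if $W_{\mathcal T}$ is finite everywhere.*

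**Lemma A.2** (Basic Properties)**.** *Let $\mathcal T$ be a tube.*

(i) *Given $\delta>0$ and a neighborhood $N'$ of $\mathcal A$, there is an open neighborhood $N$ of $\mathcal A$ each point of which starts a $\mathcal T$-solution that stays in $N'$ and costs less than $\delta$.*

(ii) *If $\mathcal T$ is controllable, then $W_{\mathcal T}$ is upper semicontinuous and bounded. Moreover, $W^*$ is continuous.*

(iii) *Given a continuous $V>W_{\mathcal T}$ and $\rho>0$, there is a tube $\mathcal T'\subset\mathcal T$ with $W_{\mathcal T'}<V$ and $\mathcal T'(x)\subset\mathbb B(\kappa_0(x),\rho)$ near $\mathcal A$.*

*Proof.* (i) Along the solutions in Assumption 3.2(ii), both $\underline\alpha(\omega(x_k))$ and $|u_k-\kappa_0(x_k)|$ are uniformly small. The tube contains a uniform neighborhood of the compact graph of $\kappa_0|_{\mathcal A}$.

(ii) A nearly optimal $\mathcal T$-solution from $x$ enters the set $N$ from (i). From nearby states, the same finite input sequence stays in $\mathcal T$, reaches $N$, and has nearly the same cost. This proves upper semicontinuity, and boundedness follows by compactness. The function $W^*=W_{\mathcal X\times\mathcal U}$ is also lower semicontinuous, since it minimizes a jointly lower semicontinuous cost over the compact set $\mathcal U^{\mathbb N}$.

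(iii) By (ii), there is $\delta>0$ with $W_{\mathcal T}+\delta<V$. Apply (i) to the tube $\mathcal T\cap\{|u-\kappa_0(x)|<\rho\}$, and take a closed neighborhood $N''\subset N$ of $\mathcal A$. Set
$$\mathcal T':=\{(x,u)\in\mathcal T:x\notin N''\text{ or }|u-\kappa_0(x)|<\rho\}.$$
Follow a nearly optimal $\mathcal T$-solution until it first enters $N''$, and then switch to the solution from (i). This gives $W_{\mathcal T'}\le W_{\mathcal T}+\delta$. ∎

The next construction is a discrete-time version of the patchy feedback of Ancona & Bressan (1999).

**Lemma A.3** (Patches)**.** *Let $\mathcal T$ be a tube, $V>W_{\mathcal T}$ a continuous function, $N$ an open neighborhood of $\mathcal A$, and $\mathcal O$ a base of the topology of $\mathcal X$. There exist:*

- *a partition of $\mathcal X$ into nonempty cells $C_1,\dots,C_P$, each a Boolean combination of finitely many members of $\mathcal O$;*
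- *a radius $r>0$ and inputs $u^1,\dots,u^P$ with $\mathbb B(u^i,r)\subset\mathcal U$;*
- *a function $v$ with at most $P$ values and $0\le v<V$;*

*with the following property. Call $u$ **good** at $x$ if $|x|_{C_i}<r$ and $|u-u^i|<r$ for some $i$. Then every good input satisfies $u\in\mathcal T(x)$ and*
$$c(x,u)+(\mathbf 1_{\mathcal X\setminus N}\,v)(g(x,u))<v(x). \tag{5}$$
*In particular, a solution from $x$ that uses good inputs enters $N$ within $P$ steps, at cost at most $v(x)$.*

*Proof.* For each $z\in\mathcal X$, take a $\mathcal T$-solution from $z$ of cost less than $V(z)$, and truncate it at a time $K\ge1$ with $x_K\in N$. After a small perturbation, its inputs lie in the Euclidean interior of $\mathcal U$. Choose labels
$$v_K=0,\qquad v_k>c(x_k,u_k)+v_{k+1},\qquad v_0<V(z).$$

Put $O_K=N$. Working backward, choose $O_k\in\mathcal O$ containing $x_k$ and $r_k>0$ with $\mathbb B(u_k,r_k)\subset\mathcal U$. By continuity, they can be chosen so that $|x|_{O_k}<r_k$ and $|u-u_k|<r_k$ imply
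$$u\in\mathcal T(x),\qquad c(x,u)+v_{k+1}<v_k,\qquad \mathcal X\cap\mathbb B(g(x,u),r_k)\subset O_{k+1}. \tag{6}$$
Also arrange that $v_0<V$ on $O_0$.

Finitely many of the sets $O_0$ cover $\mathcal X$. Collect all patches $(O_k,u_k,v_k)$, $k<K$, from the corresponding chains, and order them by nondecreasing label. Assign each state to the first patch containing it. This defines the nonempty cells, their inputs, and a function $\tilde v(y)$ equal to the least label of a patch containing $y$.

Take $r$ below all the $r_k$, and so small that every $\mathcal X\cap\mathbb B(x,r)$ lies in one of the chosen sets $O_0$. Define
$$v(x):=\max\{\tilde v(y):y\in\mathcal X\cap\mathbb B(x,r)\}.$$
Then $v<V$. If $u$ is good at $x$ through a patch with label $v_k$, then $v(x)\ge v_k$. By (6), either $g(x,u)\in N$ or $v(g(x,u))\le v_{k+1}$, and (5) follows. The last assertion holds because $v$ cannot decrease strictly $P$ times in succession. ∎

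## B Proof of Theorem 3.4

Here Assumption 3.3 also holds. We repeatedly narrow a tube while keeping *every* state controllable. The key is to choose cell boundaries that arbitrarily small input changes can avoid. The idea of crooked separating sets is due to Bing (1951); see also Levin (1996). We prove the version that we need.

**Lemma B.1** (Avoidable Boundaries)**.** *For each finite Borel measure $\tilde\mu$ on $\mathcal X$, there is a base of open sets $O$ such that $\tilde\mu(\partial O)=0$ and the set $\{\mathbf u:\varphi_k(x,\mathbf u)\in\partial O\}$ is nowhere dense whenever $\varphi_k(x,\cdot)$ is nonconstant.*

*Proof.* Fix $k\ge1$, a coordinate $i$, and a rational $a>0$. Let $\Gamma$ consist of the paths
$$\zeta(s)=\varphi_k(x,(1-s)\mathbf u+s\mathbf u'),\qquad s\in[0,1],$$
with $|\zeta^{(i)}(1)-\zeta^{(i)}(0)|\ge4a$, where $x,\mathbf u,\mathbf u'$ vary. This family is compact. Hence the set of $f\in\mathcal C(\mathcal X)$ that are nonconstant on every path in $\Gamma$ is open.

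We show that this set is dense. By equicontinuity, choose an integer $q\ge1$ such that $|\zeta(s)-\zeta(s')|<a$ for $\zeta\in\Gamma$ and $|s-s'|\le1/q$. Given $f$ and $\eta>0$, put $\lambda=\pi q/(a\eta)$ and
$$\tilde f(y):=f(y)+\eta\bigl(y^{(i)}-a\sin(\lambda f(y))\bigr).$$
Then $\tilde f\to f$ uniformly as $\eta\to0$.

Suppose $\tilde f$ is constant on some $\zeta\in\Gamma$. Comparing endpoints shows that $f\circ\zeta$ changes by at least $2a\eta$. On some interval of length $1/q$, the function $\lambda f\circ\zeta$ therefore changes by at least $2\pi$. That interval contains points $s,s'$ where the sine takes the values $1$ and $-1$, and where the values of $f\circ\zeta$ differ by $\pi/\lambda$. Constancy of $\tilde f\circ\zeta$ gives
$$2a\le|\zeta^{(i)}(s)-\zeta^{(i)}(s')|+\frac{\pi}{\lambda\eta}<a+\frac aq,$$
a contradiction.

By Baire's theorem, the functions that are nonconstant on every path of all these countably many families are dense. Given $z\in\mathcal X$ and $\delta>0$, choose such an $f$ within $\delta$ of $|\cdot-z|$. Choose $t\in(\delta,2\delta)$ with $\tilde\mu\{f=t\}=0$. Then $O=\{f<t\}$ contains $z$, lies in $\mathbb B(z,3\delta)$, and has boundary inside $\{f=t\}$.

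Suppose $\varphi_k(x,\cdot)$ is nonconstant and the closed set $\{\mathbf u:\varphi_k(x,\mathbf u)\in\partial O\}$ contains a nonempty convex open set. By Assumption 3.3, two points of that open set have different images. The segment between them yields a path in one of our families on which $f$ is constant. This is impossible. ∎

**Lemma B.2** (Narrowing a Tube)**.** *Let $V>W_{\mathcal T}$ be continuous, $\rho>0$, and $\mu$ a Borel probability measure. There is a controllable tube $\mathcal T'\subset\mathcal T$ of width at most $\rho$ with $\int W_{\mathcal T'}d\mu<\int V\,d\mu$.*

*Proof.* By Lemma A.2(iii), we may assume that $\mathcal T(x)\subset\mathbb B(\kappa_0(x),\rho/4)$ on a neighborhood $N'$ of $\mathcal A$. Choose $\delta>0$ with $W_{\mathcal T}<V-2\delta$, and take $N$ from Lemma A.2(i).

Fix an input sequence $\bar{\mathbf u}$. Let $\mu_k$ be the distribution of $x_k$ under these inputs when $x_0\sim\mu$, and put $\tilde\mu=\sum_{k\ge0}2^{-k}\mu_k$. Apply Lemma A.3 with $V-2\delta$ and the base from Lemma B.1. Decrease $r$ so that $r\le\rho/2$. Let $\Sigma$ be the union of the boundaries of the finitely many base sets used. Cell membership is locally constant outside $\Sigma$.

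*Step 1: the candidate tubes.* For $0<t<r$, let $\kappa^t(x)$ be the average of the $u^i$ with weights proportional to $\max\{0,t-|x|_{C_i}\}$. Define
$$\mathcal T^t:=\{(x,u)\in\mathcal T:|u-\kappa^t(x)|<\rho/2\}.$$
Every point of $\mathbb B(\kappa^t(x),r)$ is a convex combination of good inputs, so this ball lies in $\mathcal T^t(x)$. Over $N'$, the fibers of $\mathcal T^t$ and $\mathcal T$ coincide. Thus $\mathcal T^t$ is a tube of width at most $\rho$, and $W_{\mathcal T^t}<\delta$ on $N$. Moreover:

$(*)$ Each $y\notin\Sigma$ has a neighborhood such that, for all small $t$ and all $y'$ in it, every input in $\mathbb B(\kappa^t(y'),r)$ is good at $y'$.

*Step 2: finite input menus.* Fix $x$ and $K$. There are finite sets $D_0,\dots,D_{K-1}\subset\mathcal U$, each meeting every ball $\mathbb B(u,r)$ with $u\in\mathcal U$, such that
$$\varphi_k(x,D_0\times\dots\times D_{k-1})\cap\Sigma=\emptyset \tag{7}$$
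for every $k\le K$ with $\varphi_k(x,\cdot)$ nonconstant.

To obtain them, start with finite $r/2$-nets and regard all their entries as one point of a power of $\mathcal U$. By Lemma B.1, each of the finitely many requirements in (7) excludes a closed nowhere dense set. A small perturbation satisfies all of them.

From any initial state and for any $t$, we can choose $u_k\in D_k\cap\mathbb B(\kappa^t(x_k),r)$ for $k<K$. We call the result a *menu solution*. It stays in $\mathcal T^t$.

*Step 3: a uniform bound.* Fix $x$. Suppose first that $\varphi_k(x,\cdot)$ is constant for infinitely many $k$. These constant values lie on a finite-cost solution, so one of them, at a time $K$, belongs to $N$. By uniform continuity, all input sequences from all nearby states also reach $N$ at time $K$.

Otherwise, $\varphi_k(x,\cdot)$ is nonconstant for all $k\ge k_0$. Use the menus for $x$ and $K=k_0+P$. By (7), $(*)$, and finiteness of the menus, for all small $t$ every menu solution starting near $x$ uses good inputs from time $k_0$ on. It therefore enters $N$ by time $K$.

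In both cases, $W_{\mathcal T^t}\le K\bar c+\delta$ on a neighborhood of $x$ for all small $t$. By compactness, $W_{\mathcal T^t}$ is bounded on $\mathcal X$, uniformly for small $t$.

*Step 4: the integral.* For $\mu$-almost every $x$, the solution under $\bar{\mathbf u}$ never meets $\Sigma$. For such $x$, (7) also holds for $k=0$ and for those $k$ at which $\varphi_k(x,\cdot)$ is constant. With $K=P$ and $t$ small, a menu solution from $x$ then uses only good inputs. Hence
$$W_{\mathcal T^t}(x)\le v(x)+\delta<V(x)-\delta.$$
Step 3 justifies the reverse Fatou lemma along any sequence $t\downarrow0$, which proves the claim. ∎

Separation turns this integral estimate into a pointwise one.

**Lemma B.3** (Splitting a Tube)**.** *Let $V>W_{\mathcal T}$ be continuous and $\rho>0$. There are finitely many tubes $\mathcal T_a\subset\mathcal T$ of width at most $\rho$, continuous functions $V_a>W_{\mathcal T_a}$, and probability weights $w_a$, such that $\sum_aw_aV_a\le V$ and $V_a<\rho$ on $\mathcal A$.*

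*Proof.* Let $\mathcal F$ consist of the continuous functions that strictly exceed $W_{\mathcal T'}$ for some tube $\mathcal T'\subset\mathcal T$ of width at most $\rho$. By Lemmas B.2 and A.2(ii), it is nonempty and open. It is also stable under adding nonnegative continuous functions.

Suppose $V$ is outside the convex hull of $\mathcal F$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\mu$ with $\int V\,d\mu\le\int F\,d\mu$ for all $F\in\mathcal F$. Stability under nonnegative additions forces $\mu\ge0$, so we may normalize it. Every bounded upper semicontinuous function is a decreasing limit of strictly larger continuous functions. Thus $\int V\,d\mu\le\int W_{\mathcal T'}d\mu$ for every controllable subtube of width at most $\rho$. This contradicts Lemma B.2.

Hence $V=\sum_aw_aF_a$ with $F_a>W_{\mathcal T_a}$. Take $V_a=\min\{F_a,\rho/2+L|\cdot|_{\mathcal A}\}$. By Lemma A.2(i)–(ii), $V_a>W_{\mathcal T_a}$ for large $L$. ∎

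*Proof of Theorem 3.4.* Start from the pair $(\mathcal X\times\mathcal U,W^*+\varepsilon)$. Apply Lemma B.3 recursively, with $\rho=2^{-j}$ at level $j\ge1$. The infinite branches $\theta$ of the resulting finitely branching tree form a compact metric space, and the weights define a probability measure on it. Write $(\mathcal T_{\theta,j},V_{\theta,j})$ for the pair at level $j$.

Let $\kappa_\theta(x)$ be the unique point in the intersection of the closures of the nested nonempty fibers $\mathcal T_{\theta,j}(x)$. An input in $\mathcal T_{\theta,j}(x)$ also belongs to the fibers at nearby states $x'$, so $|\kappa_\theta(x)-\kappa_\theta(x')|\le2^{1-j}$ there. Thus $\kappa_\theta$ is continuous. Branches that agree through level $j$ give laws within $2^{-j}$ of each other, so we have a random design.

As $j\to\infty$, the $\mathcal T_{\theta,j}$-solutions from $x$ converge on every finite horizon to the solution under $\kappa_\theta$. Since $c\ge0$,
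$$W^{\kappa_\theta}(x)\le\liminf_jW_{\mathcal T_{\theta,j}}(x)\le\liminf_jV_{\theta,j}(x).$$
The functions $\bar V_j:=\mathbb E_\theta V_{\theta,j}$ are continuous and nonincreasing in $j$. Fatou's lemma gives $\mathbb E_\theta W^{\kappa_\theta}\le\bar V_j$ for every $j$.

Taking $j=0$ gives the first bound in (2). Since $\bar V_j<2^{-j}$ on $\mathcal A$ for $j\ge1$, the bounded function $\mathbb E_\theta W^{\kappa_\theta}$ vanishes on $\mathcal A$ and tends to zero as $\omega\to0$. It is therefore bounded by $\overline\alpha\circ\omega$ for some $\overline\alpha\in\mathcal K$. ∎

## C Proof of Theorem 4.2

We select among good inputs by pulse-width modulation and add a sawtooth dither (cf. Zames & Shneydor, 1976). Both are driven by the state instead of by time. The dither makes solutions depend expansively on $\theta$. The estimate is in the spirit of expanding maps with holes (Pianigiani & Yorke, 1979) and of parameter-to-phase comparisons for expanding families (Schnellmann, 2011).

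**Step 1: a neighborhood of the target.** Put $a=\varepsilon/11$ and $V_0=W^{\kappa_0}$. This function is lower semicontinuous. By the argument of Lemma A.2(ii), it is finite on an open set and continuous there. Define
$$N_0=\{V_0\le a\},\qquad N=\{V_0<3a\},\qquad N'=\{V_0\le3a\}.$$
Consider the inequality
$$c(x,u)+2V_0(g(x,u))\le2V_0(x). \tag{8}$$
For $u=\kappa_0(x)$ it holds on $N'$, and it is strict on the compact set $\{a\le V_0\le3a\}$. Hence there is $\rho>0$ such that it holds on the latter set whenever $|u-\kappa_0(x)|<2\rho$.

Consequently, any law that equals $\kappa_0$ on $N_0$ and differs from it by less than $2\rho$ on $N'$ satisfies (8) throughout $N'$. Such a law keeps $N'$ invariant and has total cost at most $2V_0\le6a$ there. Inequality (8) also gives local asymptotic stability and uniform convergence from $N'$, uniformly over these laws. If $N=\mathcal X$, we take $\kappa_\theta=\kappa_0$, implemented as in Step 3. Assume henceforth that $N\ne\mathcal X$.

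The tube
$$\mathcal T=\{(x,u):x\notin N'\text{ or }|u-\kappa_0(x)|<\rho\}$$
satisfies $W_{\mathcal T}\le W^*+3a$, by switching to $\kappa_0$ on entering $N'$. Apply Lemma A.3 with $V=W^*+4a$, the set $N$, and any base.

Let $b_0\in(0,1]$ bound $b$ from below on $\mathcal X\setminus N$. Let $L\ge1$ be a Lipschitz constant for $h$ on $\mathcal X$ and for $g$, using the sum metric on products. Put
$$\sigma=r/3,\qquad D=6L^2/b_0.$$
Choose $\eta>0$ so small that, with $q=6P\eta$ and $\xi=P(2D)^Pq$,
$$\xi<1,\qquad(\bar c+\max v)\frac{\xi}{1-\xi}\le a. \tag{9}$$

**Step 2: the modulated input.** Let $Q$ be a box containing $\mathcal X$. On $Q$, let $\chi_i$ be the partition of unity proportional to $\max\{0,r+|x|_{\mathcal X}-|x|_{C_i}\}$. Set $s_0=0$ and $s_i=\chi_1+\dots+\chi_i$.

Define $G_0(x,\phi)=u^i$ when the fractional part of $\phi$ lies in $[s_{i-1}(x),s_i(x))$. The average
$$G_1(x,\phi)=\frac1{2\eta}\int_{-\eta}^{\eta}G_0(x,\phi+s)\,ds$$
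is continuous. Interpolation on a fine periodic triangulation gives a piecewise affine $G_2$ within $\sigma$ of $G_1$. It is $1$-periodic in $\phi$ and takes values in the convex hull of the $u^i$. Let $L_2$ be its Lipschitz constant.

Choose an integer $M\ge1/\eta$ with
$$L^2(1+2L_2)+1\le b_0\sigma M/2, \tag{10}$$
and define
$$G(x,\phi)=G_2(x,\phi)+\sigma\,|M\phi|_{2\mathbb Z}\,e.$$
This map takes values in $\mathcal U$ and is within $2r/3$ of $G_1$. For $x\in\mathcal X$, it has two further properties:

- $G(x,\phi)$ is a convex combination of good inputs, so it lies in $\mathcal T(x)$;
- $G(x,\phi)$ is itself good unless $\phi$ is within $\eta$ of $s_i(x)+\mathbb Z$ for some $i\in\{1,\dots,P\}$.

Finally, choose $\lambda\ge\max\{D,2/(b_0\sigma)\}$ so large that every $s_i$ varies by at most $\eta$ on sets of diameter $D/\lambda$. Put $\Lambda=\lambda b_0\sigma M/2$, so that $\Lambda\ge M$.

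**Step 3: the network.** Let $\Phi$ be a compact interval containing $\lambda h(Q)+[0,1]$. Triangulate $Q\times\Phi$ so that $G$ and $\kappa_0$ are affine, with oscillation less than $\rho$, on each simplex. Make the mesh less than one third of the distance between $N_0$ and $\mathcal X\setminus N$.

Let $F$ interpolate $\kappa_0$ at the vertices of simplices meeting $N_0\times\Phi$, and $G$ at all other vertices. Then $F$ takes values in $\mathcal U$. It equals $\kappa_0$ over $N_0$, equals $G$ over $\mathcal X\setminus N$, and differs from $\kappa_0$ by less than $2\rho$ over $N'$. Define
$$\kappa_\theta(x):=F(x,\lambda h(x)+\theta).$$
Step 1 applies to these laws and proves item (ii).

A scalar piecewise affine function on a box is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). We evaluate these expressions with registers, as in Hanin & Sellke (2017) and Kidger & Lyons (2020). A ReLU neuron carries any bounded quantity after a constant shift, and
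$$\min(y,z)=y-\operatorname{ReLU}(y-z),\qquad\max(y,z)=y+\operatorname{ReLU}(z-y).$$
Thus one layer updates a register $z$ by a minimum or maximum with any affine function $y$ of the other registers.

Use $n$ registers for $x$, one for a running minimum, one to compute and then hold $\lambda h(x)+\theta$, and $m$ for the running maxima that form $F$. The width is $n+m+2$, and $\theta$ enters through one bias.

**Step 4: expansion in the parameter.** Fix $x_0\notin N$. Let $\tau(\theta)$ be the first entrance time to $N$, and put $\phi_k=\lambda h(x_k)+\theta$. A *cylinder of level $k$* is a nonempty set of parameters specified by $\tau>k$ and by the integers $\lfloor M\phi_0\rfloor,\dots,\lfloor M\phi_k\rfloor$.

Take $\theta,\theta'$ in one such cylinder, and write $\Delta_i=|\phi_i-\phi_i'|$. We claim that
$$|\theta-\theta'|\le\Delta_i,\qquad|x_i-x_i'|\le(D/\lambda)\Delta_i\qquad(0\le i\le k+1), \tag{11}$$
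$$\Lambda\Delta_i\le\Delta_{i+1}\le D\Lambda\Delta_i\qquad(0\le i\le k). \tag{12}$$

Statement (11) is immediate for $i=0$. Assume it at some $i\le k$, so that $|x_i-x_i'|\le\Delta_i$. The two phases lie on the same affine piece of the sawtooth. Changing only the dither therefore changes the input by $\pm\sigma M\Delta_i e$, and changes $h\circ g$ by at least $b_0\sigma M\Delta_i$ in absolute value. Changing the state and the term $G_2$ moves $g$ by at most $L(1+2L_2)\Delta_i$. By (10),
$$\Delta_{i+1}\ge\lambda\bigl(b_0\sigma M-L^2(1+2L_2)\bigr)\Delta_i-\Delta_i\ge\Lambda\Delta_i.$$
In the other direction,
$$|x_{i+1}-x_{i+1}'|\le2L\sigma M\Delta_i,\qquad\Delta_{i+1}\le3\lambda L^2\sigma M\Delta_i=D\Lambda\Delta_i.$$
These inequalities prove (12) at $i$. Since $\Lambda\ge1$ and $2L\sigma M/\Lambda\le D/\lambda$, they also prove (11) at $i+1$.

**Step 5: counting bad inputs.** Call a time $k<\tau$ *bad* if $u_k$ is not good at $x_k$. Flag a cylinder of level $k$ if time $k$ is bad for at least one of its parameters.

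By (12), a cylinder of level $k$ has diameter at most $M^{-1}\Lambda^{-k}$. On it, the range of $\phi_{k+1}$ has diameter at most $D\Lambda/M$. This range therefore meets at most $2D\Lambda/M$ intervals $[l,l+1)$ with $l\in\mathbb Z$. Each such interval accounts for at most $M$ subcylinders of level $k+1$.

Among the parameters of the cylinder belonging to one such interval, (11) shows that the states $x_{k+1}$ differ by at most $D/\lambda$. By the choice of $\lambda$, the bad phases lie in $P$ arcs of length $4\eta$ modulo one. Hence at most $P(4\eta M+2)\le qM$ of these subcylinders are flagged.

Each cylinder thus has at most $2D\Lambda$ children, of which at most $2D\Lambda q$ are flagged. Likewise, there are at most $2M$ cylinders of level zero, of which at most $2Mq$ are flagged. Multiplying the number of cylinders by their diameter bound gives, for every $B\subset\{0,\dots,k\}$,
$$\Pr_\theta\{\tau>k\text{ and all times in }B\text{ are bad}\}\le(2D)^{k+1}q^{\#B}. \tag{13}$$

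Let $Z$ be the total number of bad times. Any $P$ consecutive good inputs lead into $N$. The first $j$ bad times, if they exist, therefore have at most $P^j$ possible arrangements, and all precede time $jP$. By (13),
$$\Pr_\theta\{\tau>jP\}\le\Pr_\theta\{Z\ge j\}\le\xi^j. \tag{14}$$

**Step 6: the cost.** By (14), $\tau$ is almost surely finite and $\mathbb E_\theta Z\le\xi/(1-\xi)$. Inequality (5) holds at good times and fails by at most $\bar c+\max v$ at bad times. Summing up to $\tau$ and then using Step 1 gives
$$W^{\kappa_\theta}(x_0)\le v(x_0)+(\bar c+\max v)Z+6a.$$
By (9), the expectation is at most $W^*(x_0)+11a=W^*(x_0)+\varepsilon$. For $x_0\in N$, the cost is at most $2V_0(x_0)\le6a$, and it tends to zero as $\omega(x_0)\to0$. This proves item (i).

For item (iii), define
$$\beta(s,k):=\sup\{\mathbb E_\theta\,\omega(x_j):\omega(x_0)\le s,\ j\ge k\}.$$
It tends to zero as $s\to0$, by (8). It tends to zero as $k\to\infty$, because (14) is uniform in $x_0$ and convergence from $N'$ is uniform. Hence $\beta\in\mathcal{KL}$. ∎

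## D Proof of Theorem 5.1

Write $c_j^\kappa$ for the $\mu$-expected stage cost at time $j$ under $\kappa$. It is continuous in $\kappa$. Define
$$I_k=\min_{\kappa\in\mathbb K}\sum_{j<k}c_j^\kappa,\qquad I_\infty=\lim_kI_k.$$
By (2) and Tonelli's theorem, $I_\infty\le\int W^*d\mu+\varepsilon<\infty$.

The sets $\{\kappa\in\mathbb K:\sum_{j<k}c_j^\kappa\le I_\infty\}$ are nonempty, compact, and nested. Some law therefore has expected total cost at most $I_\infty$. Since $\kappa_\gamma^*$ minimizes the expected discounted cost,
$$\sum_{j\ge0}\gamma^jc_j^{\kappa_\gamma^*}\le I_\infty. \tag{15}$$
Passing to the limit in each partial sum proves item (i).

Let $S_k=\sum_{j\ge k}\gamma^jc_j^{\kappa_\gamma^*}$ and $\beta_k=I_\infty-I_k$. By (15),
$$S_k\le I_\infty-\gamma^kI_k\le\beta_k+k(1-\gamma)I_\infty.$$
Put $k_\gamma=\lceil(1-\gamma)^{-1/2}\rceil$ and $\nu(\gamma)=\beta_{k_\gamma}+k_\gamma(1-\gamma)I_\infty$. Then $\nu(\gamma)\to0$ and $S_{k_\gamma}\le\nu(\gamma)$. Since $S_k$ is nonincreasing, $S_k\le\beta_k+\nu(\gamma)$ for every $k$. On the event in (4), the discounted tail cost is at least $\gamma^H\underline\alpha(\rho)$. Markov's inequality proves item (ii).

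Under the hypothesis of item (iii), there is $\rho>0$, common to all laws in $\mathbb K$, such that every solution meeting $\{\omega<\rho\}$ converges to $\mathcal A$. A nonconvergent solution therefore pays at least $\underline\alpha(\rho)$ at every step. The probability of nonconvergence is at most
$$\frac{(1-\gamma)\,S_{k_\gamma}}{\gamma^{k_\gamma}\,\underline\alpha(\rho)}\le\frac{(1-\gamma)\,\nu(\gamma)}{\gamma^{k_\gamma}\,\underline\alpha(\rho)}=o(1-\gamma),$$
because $\gamma^{k_\gamma}\to1$. ∎
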